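# Noising and Projecting onto the Data Support: A Short Proof of the Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Slepčev generate samples from a distribution on a manifold by adding noise to training points and applying a learned projection. Their main finite-sample theorem bounds the resulting 2-Wasserstein error. We give a short proof of this theorem that uses no curvature expansion, empirical process theory, Green's function or matching theorem. It requires weaker hypotheses and gives smaller logarithmic factors.

We also revisit their population-level theorem. We prove that the orthogonal projection is the only minimizer of their four-term objective. Their claim that every minimizer of the three-term objective maps onto the manifold is false as stated, and we give a counterexample and a correction.

## 1 Introduction

When data lie on a low-dimensional manifold $\mathcal M\subset\mathbb R^D$, one can produce new samples by perturbing training points and returning them to $\mathcal M$. Chen and Slepčev [CS] base a generative method on this idea, with a learned map in place of the nearest-point projection. The estimates proved in their paper lead to a high-probability Wasserstein bound between the data distribution and the generated sample [CS, Theorem 3.2]. We take this bound as their main theorem.

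Their proof treats each error by a different method. The bias is computed by expanding curvature determinants in a graph chart. The training error is bounded through the Green's function of $\mathcal M$. The generation error uses the $\infty$-Wasserstein matching theorem of [GGHS], whose hypotheses are verified through VC classes and Talagrand's inequality. This raises a question: *can one elementary estimate control both sampling errors?*

It can. We couple the generated points to a fresh sample from the data distribution, and then apply the same estimate to the training sample and to the fresh one. No pointwise control of a random density is needed.

**Our contribution.** The new proof (Theorem 3.1) makes three simplifications.

1. *Freeze the noise.* For a fixed small vector, translating and then projecting is a diffeomorphism of $\mathcal M$. The bias is of second order because the noise has mean zero.
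2. *Differentiate in the noise radius.* This replaces the Green's function and treats all dimensions at once.
3. *Couple the samples.* This removes the matching theorem, the uniform density estimate and the lower bound on the noise radius.

Beyond tubular coordinates and the Poincaré inequality, the only result this proof quotes is Peyre's inequality, which [CS] also uses. Separately, we prove the four-term half of the population theorem [CS, Theorem 2.1] and disprove the three-term half.

**Rates through negative Sobolev norms.** Peyre [Pe] bounds $\mathcal W_2$ by an $\dot H^{-1}$ norm when just one of the two densities is bounded below. Smoothing an empirical measure before making such a comparison is an established method, used by Ambrosio, Stra and Trevisan [AST] and by Divol [D1]. The closest result before [CS] is [D2, Theorem 3.1], which gives the corresponding rates in expectation for a kernel estimator on a manifold. We follow this general scheme.

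**Coupling and concentration.** Comparing two samples through an optimal coupling of their laws is standard; see [BDV, Section 2]. Lemma 3.2 adapts the integration along rays from the classical proof of Morrey's inequality. Up to constants, Lemma 3.3 is a special case of Talagrand's inequality [B]. We prove it directly, in the style of Pinelis [Pi].

**Projections and retractions.** Our population argument completes and shortens the sketch in [CS]. The ray property, the use of a homotopy and the final boundary argument come from that sketch. For details, [CS] refers to work in preparation by Slepčev and Ullrich, which we have not seen. We also use Cartan's linearization of retractions [C] and an identity from the closest point method [RM].

**Outline.** Section 2 states the population results and Section 3 the generalization bound. Proofs are in Appendix A. The entire proof of the main theorem consists of Appendix A.1, Step 1 of Appendix A.3, and Appendix A.4.

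## 2 Projections at the population level

Throughout, $\mathcal M\subset\mathbb R^D$ is a compact connected $C^\infty$ submanifold without boundary, of dimension $1\le d<D$ and reach $r$. We write $\mathcal M_\delta$ for its open $\delta$-neighborhood and $\Pi:\mathcal M_r\to\mathcal M$ for the nearest-point projection.

### 2.1 The variational problem

For $0<\underline\delta<\delta<r$ and $T\in C^\infty(\overline{\mathcal M_\delta};\mathbb R^D)$, the objectives of [CS] are

$$E(T)=\int_{\mathcal M}|T(x)-x|^2\,d\mathrm{vol}+\int_{\mathcal M_\delta}\Big[|DT(x)(T(x)-x)|^2+\big(\operatorname{dist}(T(x),\mathcal M)-\underline\delta\big)_+\Big]dx,$$

$$E'(T)=E(T)+\int_{\mathcal M_\delta}\big(|T(x)-x|-\delta\big)_+\,dx.$$

Both vanish at $\Pi$, so a map is a minimizer exactly when all its integrands vanish.

**Theorem 2.1.** *Let $L=\sqrt{(r-\underline\delta)^2-(r-\delta)^2}$.*

*(i) If $T$ minimizes $E$ and $|T(x)-x|\le L$ on $\mathcal M_\delta$, then $T(\overline{\mathcal M_\delta})=\mathcal M$.*

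*(ii) If $\delta\le L$, then $\Pi$ is the only minimizer of $E'$.*

The hypotheses of [CS, Theorem 2.1] are $\delta<r/3$ and $\underline\delta<\delta/2$. They give $L^2=(\delta-\underline\delta)(2r-\delta-\underline\delta)>9\delta^2/4$, so (ii) contains the second assertion of that theorem. Its first assertion is (i) without the bound on $|T(x)-x|$. That bound cannot simply be dropped.

**Proposition 2.2.** *There are a smooth closed curve $\mathcal M\subset\mathbb R^2$ and $0<\delta<r/3$ such that, for every $\underline\delta\in(0,\delta)$, some smooth minimizer of $E$ takes a value outside $\mathcal M$.*

The sketch in [CS] deduces $T\circ T=T$ from the constancy of $T$ along the segment $[x,T(x)]$. In our example this segment leaves the tube.

### 2.2 Bias of the projected measure

**Assumption 2.3.** (i) The probability measure $\mu$ has a density $\rho\in C^2(\mathcal M)$ with $\rho\ge1/\rho_0>0$. (ii) The noise $U\in\mathbb R^D$ has a bounded density $\eta$, with $|U|\le1$ and $\mathbb EU=0$. (iii) $0<\delta\le b:=r/2$.

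This is weaker than [CS, Assumption 2.2], and it covers the smooth radial kernels used there. Let $\eta_\delta$ be the density of $\delta U$. For a probability measure $\nu$ on $\mathcal M$, put

$$Q_\delta\nu=\Pi_\#(\nu*\eta_\delta),$$

and let $\bar\rho_\delta$ be the density of $Q_\delta\mu$. Constants $C$ depend only on $\mathcal M$, $\eta$, $\rho_0$, $\|\rho\|_{C^2}$ and their subscripts.

**Theorem 2.4.** *Under Assumption 2.3,*

$$\|\bar\rho_\delta-\rho\|_\infty\le C\delta^2.\tag{1}$$

*If moreover $\rho\in C^3$ and $\eta$ is radial, then uniformly on $\mathcal M$,*

$$\bar\rho_\delta=\rho+\frac{\mathbb E|U|^2}{2D}\,\delta^2\Delta_{\mathcal M}\rho+O(\delta^3).\tag{2}$$

Only (1) is used below. Since $|\Delta_{\mathcal M}\rho|\le d\|\nabla_{\mathcal M}^2\rho\|_{\rm op}$, formula (2) recovers the leading constant $d/(2D)$ of [CS, Theorem 2.3].

## 3 Projections with finite data

### 3.1 Generalization bound

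Let $X_1,\dots,X_n$ be i.i.d. with law $\mu$ and empirical measure $\mu_n$. Given these points, let $Y_1,\dots,Y_N$ be i.i.d. with law $\mu_n*\eta_\delta$. For $T:\mathbb R^D\to\mathbb R^D$, let $\mu_T$ be the empirical measure of $T(Y_1),\dots,T(Y_N)$, and set

$$\mathrm{PErr}(T)=\frac1{N\operatorname{tr}\widehat\Sigma_n}\sum_{j=1}^N|T(Y_j)-\Pi(Y_j)|^2,$$

where $\widehat\Sigma_n$ is the unbiased sample covariance of the $X_i$. Define

$$\sigma(\delta)=\Big(1+\int_\delta^b t^{1-d}\,dt\Big)^{1/2}.$$

This is bounded for $d=1$, equals $\sqrt{1+\log(b/\delta)}$ for $d=2$, and is at most $C\delta^{1-d/2}$ for $d\ge3$.

**Theorem 3.1 (Main theorem).** *Let Assumption 2.3 hold, and let $n,N\ge2$ and $\alpha,\beta>0$. With probability at least $1-n^{-\alpha}-2N^{-\beta}$, every map $T$ satisfies*

$$\mathcal W_2(\mu,\mu_T)\le C_{\alpha,\beta}\left(\delta^2+\frac{\sigma(\delta)+\sqrt{\log n}}{\sqrt n}+N^{-1/d}+\sqrt{\frac{\log N}N}\right)+\operatorname{diam}(\mathcal M)\sqrt{\mathrm{PErr}(T)}.\tag{3}$$

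*In particular, the bound of [CS, Theorem 3.2] holds:*

$$\mathcal W_2(\mu,\mu_T)\lesssim\delta^2+\sqrt{\mathrm{PErr}(T)}+\begin{cases}\sqrt{\frac{\log n}n}\,\log(\delta^{-1})+N^{-1/2}(\log N)^{3/4},&d=2,\\[4pt]\sqrt{\frac{\log n}n}\,\delta^{1-d/2}+N^{-1/d}(\log N)^{1/d},&d\ge3.\end{cases}\tag{4}$$

The further hypotheses of [CS], that $\delta\gtrsim(\log n/n)^{1/d}$ and that $\eta$ is positive near the origin, are not needed.

Connectedness is implicit in the Green's function argument of [CS], and (4) fails without it. Take two disjoint 2-spheres, $T=\Pi$, $N=n$ and $\delta=n^{-1/4}$. The generated mass on each sphere fluctuates at order $n^{-1/2}$, which forces $\mathcal W_2\gtrsim n^{-1/4}$ with probability bounded below.

### 3.2 Auxiliary estimates

The first lemma bounds the effect of a single noised point. For a function $\varphi$ on $\mathcal M$, write $P_t\varphi(x)=\mathbb E\,\varphi(\Pi(x+tU))$.

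**Lemma 3.2.** *Under Assumption 2.3, every $\varphi\in C^1(\mathcal M)$ with $\int_{\mathcal M}\varphi=0$ satisfies $\|P_\delta\varphi\|_\infty\le C\sigma(\delta)\|\nabla\varphi\|_2$.*

The second lemma sums independent contributions.

**Lemma 3.3.** *Let $\xi_1,\dots,\xi_m$ be independent centered random vectors in a real separable Hilbert space, and let $B,v,t>0$. Suppose that $\|\xi_i\|\le B$, and that $\mathbb E\langle h,\xi_i\rangle^2\le v$ whenever $\|h\|\le1$. Then with probability at least $1-e^{-t}$,*

$$\Big\|\sum_{i=1}^m\xi_i\Big\|\le\tfrac32B\sqrt m+2\sqrt{mvt}+Bt.$$

Together with (1), they give the estimate that we apply twice.

**Lemma 3.4.** *Under Assumption 2.3, let $\mu_m$ be the empirical measure of $m\ge2$ independent samples from $\mu$, and let $\gamma>0$. With probability at least $1-m^{-\gamma}$,*

$$\mathcal W_2(\mu,Q_\delta\mu_m)\le C_\gamma\Big(\delta^2+\frac{\sigma(\delta)+\sqrt{\log m}}{\sqrt m}\Big).$$

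## 4 Conclusion

The generalization bound follows from one smoothing estimate, used at the noise scale $\delta$ for the training sample and at an auxiliary scale $N^{-1/d}$ for the generated sample. We have not reproved the dimension-uniform remainder bounds of [CS, Theorems 2.3 and 2.4] or the $\mathcal W_\infty$ estimate of [CS, Lemma 3.3]. They are not part of the main theorem, and our proof does not need them.

**Open questions.** The map in Proposition 2.2 still has fixed-point set $\mathcal M$. We do not know whether this holds for every minimizer of $E$. Our argument also leaves open the case of noise larger than the reach.

## A Technical appendix

### A.1 Notation and quoted facts

Integrals and $L^p$ norms on $\mathcal M$ refer to its volume measure. The distance $\mathcal W_2$ uses the Euclidean cost.

**Tubular coordinates.** The map $(z,v)\mapsto z+v$, for $z\in\mathcal M$ and $v\in N_z\mathcal M$ with $|v|<r$, is a smooth diffeomorphism onto $\mathcal M_r$, and $\Pi(z+v)=z$. Its Jacobian $J$ is bounded on the compact set $\{|v|\le b\}$. Hence, for $x\in\mathcal M$ and $0<t\le b$, the point $\Pi(x+tU)$ has density

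$$k_t(x,z)=\int_{v\in N_z\mathcal M,\ |v|\le t}\eta_t(z+v-x)J(z,v)\,dv\le Ct^{-D}t^{D-d}=Ct^{-d}.\tag{5}$$

**Poincaré inequality.** Since $\mathcal M$ is compact and connected, $\|\varphi\|_2\le C\|\nabla\varphi\|_2$ for all $\varphi\in H^1(\mathcal M)$ with $\int\varphi=0$. These functions form a Hilbert space with norm $\|\nabla\varphi\|_2$, in which the smooth ones are dense. Its dual is the Hilbert space $\dot H^{-1}$, whose norm we write as $\|\cdot\|_{-1}$.

**Peyre's inequality** [Pe, Corollary 3 in the arXiv version]. If $\mu$ has density $\rho\ge1/\rho_0$ and $\nu$ is any probability measure on $\mathcal M$ with density $q$, then

$$\mathcal W_2(\mu,\nu)\le2\rho_0^{1/2}\|q-\rho\|_{-1}.\tag{6}$$

Peyre states this for the geodesic cost, which dominates the Euclidean one.

### A.2 Proofs for Section 2.1

**Proof of Theorem 2.1.** Write $\Omega=\mathcal M_\delta$, and let $T$ be as in (i). Then $T$ fixes $\mathcal M$ pointwise, takes values in $\overline{\mathcal M_{\underline\delta}}\subset\Omega$, and satisfies $DT(x)(T(x)-x)=0$.

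**1. Segments stay in the tube.** The set $G=\{x\in\Omega:[x,T(x)]\subset\Omega\}$ is open and contains $\mathcal M$. Suppose that $x\in\Omega\setminus G$ is a limit of points of $G$. Then $[x,T(x)]$ lies in $\overline\Omega$, and some interior point $q$ of the segment lies on $\partial\Omega$. Write $q=z+\delta\mathbf n$, with $\mathbf n$ a unit normal at $z\in\mathcal M$.

The distance to $\mathcal M$ has gradient $\mathbf n$ at $q$ and is maximal there along the segment. The segment is therefore orthogonal to $\mathbf n$. The point $c=z+r\mathbf n$ is at distance $r$ from $\mathcal M$, so

$$(r-\underline\delta)^2\le|c-T(x)|^2=(r-\delta)^2+|q-T(x)|^2<(r-\delta)^2+L^2,$$

contradicting the definition of $L$. As $\Omega$ is connected, $G=\Omega$.

For $x\in\Omega$, solve $\dot y=T(y)-y$ with $y(0)=x$. The value $T(y)$ is constant along the solution, so $y(t)=T(x)+e^{-t}(x-T(x))$. This stays in the compact segment $[x,T(x)]\subset\Omega$ and thus exists for all $t\ge0$. By continuity,

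$$T=T(x)\ \text{ on }[x,T(x)]\qquad\text{for every }x\in\overline\Omega.\tag{7}$$

In particular, $T\circ T=T$.

**2. The range is $\mathcal M$.** The fixed-point set $F=T(\overline\Omega)=T(\Omega)$ is compact and connected. Place the origin at any point of $F$, and put $A=DT(0)$, so that $A^2=A$. The map $g=AT+(I-A)(\mathrm{id}-T)$ satisfies $Dg(0)=I$ and $g\circ T=Ag$. It is thus a local chart in which $F$ becomes the range of $A$. Hence $F$ is a manifold without boundary.

The maps $x\mapsto T((1-s)x+s\Pi(x))$, for $0\le s\le1$, form a homotopy within $F$ from the identity to $\Pi|_F$. A smooth self-map of a closed connected manifold that is homotopic to the identity has degree one modulo 2, and so is onto [M, §4]. Therefore $F=\Pi(F)=\mathcal M$, proving (i).

**3. Orthogonality.** A minimizer of $E'$ satisfies $|T(x)-x|\le\delta\le L$, so (i) applies. For a unit normal $\mathbf n$ at $z$, the only point of $\mathcal M$ within distance $\delta$ of $z+\delta\mathbf n$ is $z$. Hence $T(z+\delta\mathbf n)=z$, and (7) gives $T=z$ on $[z,z+\delta\mathbf n]$. These segments cover $\overline\Omega$, so $T=\Pi$. ∎

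**Proof of Proposition 2.2.** We find a star-shaped curve and a ray from the origin that meets its tube in two separate pieces. We then alter the radial projection near the piece that misses the curve.

**1. The curve.** In $\mathbb R^2=\mathbb C$, let

$$\gamma_a(s)=(2+\sin s)\,e^{i(s-a\sin s)},\qquad s\in\mathbb R/2\pi\mathbb Z,\quad0\le a\le1.$$

Each $\gamma_a$ is an embedding, since its argument is strictly increasing and

$$|\gamma_a'(s)|^2=\cos^2s+(2+\sin s)^2(1-a\cos s)^2>0.$$

By compactness, these embeddings are uniformly bi-Lipschitz and have uniformly bounded second derivatives. Federer's formula [F, Theorem 4.18],

$$r=\inf_{x\ne y\in\mathcal M}\frac{|x-y|^2}{2\operatorname{dist}(y-x,T_x\mathcal M)},$$

then bounds all their reaches below by some $r_*>0$.

Fix $0<\delta<\min\{1,r_*/3\}$, take $a=1-\delta/8$, and let $\mathcal M$ be the image of $\gamma_a$. Since $a<1$, it is a smooth polar graph $\{R(\theta)e^{i\theta}\}$. Since $R\ge1$, the origin is outside $\overline{\mathcal M_\delta}$.

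**2. The ray.** We have $\gamma_a(0)=2$ and $\gamma_a'(0)=1+i\delta/4$. The inward unit normal there is $\mathbf n=(-\delta/4+i)/\sqrt{1+\delta^2/16}$. The point $q=2+\delta\mathbf n$ lies inside the curve and on $\partial\mathcal M_\delta$, and $\langle q,\mathbf n\rangle\ge\delta/2$.

The distance to $\mathcal M$ therefore has positive radial derivative at $q$. For small $\tau>0$, the point $x_0=(1-\tau)q$ lies in $\mathcal M_\delta$, while $x_1=(1+\tau)q$ lies inside the curve and outside $\overline{\mathcal M_\delta}$.

**3. The map.** Choose a smooth periodic function $\chi$ with $0\le\chi\le\underline\delta$ and $\chi(\arg q)>0$. Take its support so small that the arc $\{|x_1|e^{i\theta}:\theta\in\operatorname{supp}\chi\}$ lies inside the curve and misses $\overline{\mathcal M_\delta}$. Define

$$T(te^{i\theta})=\big(R(\theta)+\chi(\theta)\mathbf 1_{\{t<|x_1|\}}\big)e^{i\theta}.$$

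This map is smooth away from the origin and the arc, and hence near $\overline{\mathcal M_\delta}$. It fixes $\mathcal M$ and takes values within $\underline\delta$ of $\mathcal M$. On the tube its radial derivative vanishes and $T(x)-x$ is radial. Thus $E(T)=0$, but $T(x_0)\notin\mathcal M$. ∎

### A.3 Proof of Theorem 2.4

**1. The bound (1).** For small $u\in\mathbb R^D$, define $\Phi_u:\mathcal M\to\mathcal M$ by $\Phi_u(x)=\Pi(x+u)$. This is smooth in $(u,x)$, and $\Phi_0$ is the identity. Diffeomorphisms of a compact manifold form a $C^1$-open set. Hence, for some $\delta_1>0$ and all $|u|<2\delta_1$, the map $\Phi_u$ has an inverse $\Psi_u$, and $\Psi_u(z)$ is smooth in $(u,z)$ by the implicit function theorem.

The density of $(\Phi_u)_\#\mu$ is the $C^2$ function

$$f(u,z)=\rho(\Psi_u(z))\operatorname{Jac}\Psi_u(z).$$

For $\delta\le\delta_1$, conditioning on $U$ and applying Taylor's formula gives

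$$\bar\rho_\delta(z)=\mathbb Ef(\delta U,z)=\rho(z)+\delta\,\nabla_uf(0,z)\cdot\mathbb EU+O(\delta^2),$$

uniformly in $z$. Since $\mathbb EU=0$, this is (1). For $\delta>\delta_1$, the bound (5) gives $\bar\rho_\delta\le C$, and it suffices to enlarge the constant.

**2. The leading term (2).** Now $f$ is $C^3$ and $\mathbb E[UU^\top]=D^{-1}\mathbb E|U|^2I$. One more term of Taylor's formula gives (2), provided that $\Delta_uf(0,\cdot)=\Delta_{\mathcal M}\rho$.

For smooth $\varphi$, we have $\Delta_{\mathbb R^D}(\varphi\circ\Pi)=\Delta_{\mathcal M}\varphi$ on $\mathcal M$, because $\varphi\circ\Pi$ is constant along normal segments and geodesics have normal acceleration. Apply $\Delta_u$ at $u=0$ to the identity $\int\varphi\,f(u,\cdot)=\int\varphi(\Pi(\cdot+u))\,\rho$. This gives

$$\int\varphi\,\Delta_uf(0,\cdot)=\int(\Delta_{\mathcal M}\varphi)\rho=\int\varphi\,\Delta_{\mathcal M}\rho$$

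for every smooth $\varphi$, as required. ∎

### A.4 Proofs for Section 3

**Proof of Lemma 3.2.** Fix $x$ and write $k_t=k_t(x,\cdot)$. Since $D\Pi$ is bounded on $\overline{\mathcal M_b}$ and $|U|\le1$, the chain rule gives $|\partial_tP_t\varphi(x)|\le C\int|\nabla\varphi|\,k_t$. Integrating from $\delta$ to $b$ and using Cauchy–Schwarz, we obtain

$$|P_\delta\varphi(x)|\le\|\varphi\|_2\|k_b\|_2+C\|\nabla\varphi\|_2\Big\|\int_\delta^bk_t\,dt\Big\|_2.$$

The first term is at most $C\|\nabla\varphi\|_2$ by (5) and the Poincaré inequality. For the second, $\int_{\mathcal M}k_s=1$ and $k_t\le Ct^{-d}$ give

$$\Big\|\int_\delta^bk_t\,dt\Big\|_2^2=2\int_\delta^b\!\int_\delta^t\Big(\int_{\mathcal M}k_sk_t\Big)ds\,dt\le C\int_\delta^bt^{1-d}\,dt.\qquad∎$$

**Proof of Lemma 3.3.** Put $a=B\sqrt m$ and $g(x)=\sqrt{a^2+\|x\|^2}$. By concavity of the square root,

$$g(x+\xi_i)\le g(x)+\Big\langle\frac x{g(x)},\xi_i\Big\rangle+\frac{B^2}{2a}.$$

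Here $\|x/g(x)\|\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$. So for $0<\lambda\le1/B$ and fixed $x$,

$$\mathbb Ee^{\lambda g(x+\xi_i)}\le\exp\Big(\lambda g(x)+\frac{\lambda B^2}{2a}+\lambda^2v\Big).$$

Let $S=\sum_i\xi_i$. Integrating out the $\xi_i$ one at a time gives

$$\mathbb Ee^{\lambda\|S\|}\le\mathbb Ee^{\lambda g(S)}\le\exp\big(\tfrac32\lambda a+m\lambda^2v\big).$$

By Markov's inequality, $\|S\|\le\frac32a+m\lambda v+t/\lambda$ with probability at least $1-e^{-t}$. Choose $1/\lambda=B+\sqrt{mv/t}$. ∎

**Proof of Lemma 3.4.** The functions $\xi_i=k_\delta(X_i,\cdot)-\bar\rho_\delta$ are independent and centered in $\dot H^{-1}$. The density of $Q_\delta\mu_m$ is $\bar\rho_\delta+\frac1m\sum_i\xi_i$. By (6), (1) and the Poincaré inequality,

$$\mathcal W_2(\mu,Q_\delta\mu_m)\le C\delta^2+\frac Cm\Big\|\sum_i\xi_i\Big\|_{-1}.$$

The linear functionals of norm at most one on $\dot H^{-1}$ are given by the functions $\varphi$ with $\int\varphi=0$ and $\|\nabla\varphi\|_2\le1$. For these,

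$$\int\varphi\,\xi_i=P_\delta\varphi(X_i)-\mathbb E\,P_\delta\varphi(X_i).$$

Lemma 3.2 therefore gives $\|\xi_i\|_{-1}\le C\sigma(\delta)$. Jensen's inequality, (1) and the Poincaré inequality give

$$\mathbb E\Big(\int\varphi\,\xi_i\Big)^2\le\mathbb E\big(P_\delta\varphi(X_i)\big)^2\le\int\varphi^2\bar\rho_\delta\le C.$$

Apply Lemma 3.3 with $B=C\sigma(\delta)$, $v=C$ and $t=\gamma\log m\le\gamma\sqrt m$. ∎

**Proof of Theorem 3.1.** Put $\nu=Q_\delta\mu_n$ and $\ell=\operatorname{diam}(\mathcal M)$. Let $\nu_N$ be the empirical measure of the points $Z_j=\Pi(Y_j)$.

**1. The training sample.** By Lemma 3.4, with probability at least $1-n^{-\alpha}$,

$$\mathcal W_2(\mu,\nu)\le C_\alpha\Big(\delta^2+\frac{\sigma(\delta)+\sqrt{\log n}}{\sqrt n}\Big).\tag{8}$$

**2. The coupling.** Fix the training sample, so that the $Z_j$ are i.i.d. with law $\nu$. On an enlarged probability space, choose $X_j'$ so that the pairs $(Z_j,X_j')$ are i.i.d. from an optimal coupling of $\nu$ and $\mu$. Let $\mu_N'$ be the empirical measure of the $X_j'$.

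The variables $\zeta_j=|Z_j-X_j'|^2/\ell^2$ lie in $[0,1]$, so

$$\mathbb Ee^{\zeta_j}\le1+2\mathbb E\zeta_j\le\exp\big(2\mathcal W_2^2(\mu,\nu)/\ell^2\big).$$

By Markov's inequality for $\exp(\sum_j\zeta_j)$, with probability at least $1-N^{-\beta}$,

$$\mathcal W_2^2(\mu_N',\nu_N)\le\frac{\ell^2}N\sum_j\zeta_j\le2\mathcal W_2^2(\mu,\nu)+\ell^2\beta\,\frac{\log N}N.\tag{9}$$

**3. The fresh sample.** The $X_j'$ are i.i.d. with law $\mu$. Put $\varepsilon=bN^{-1/d}$. Since $|\Pi(x+u)-x|\le2|u|$ for $x\in\mathcal M$ and $|u|\le b$, we have $\mathcal W_2(\mu_N',Q_\varepsilon\mu_N')\le2\varepsilon$. Lemma 3.4 at radius $\varepsilon$ now gives, with probability at least $1-N^{-\beta}$,

$$\mathcal W_2(\mu,\mu_N')\le2\varepsilon+C_\beta\Big(\varepsilon^2+\frac{\sigma(\varepsilon)+\sqrt{\log N}}{\sqrt N}\Big)\le C_\beta\Big(N^{-1/d}+\sqrt{\frac{\log N}N}\Big).\tag{10}$$

**4. Combining the estimates.** For every training sample, (9), (10) and the triangle inequality give

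$$\mathcal W_2(\mu,\nu_N)\le\sqrt2\,\mathcal W_2(\mu,\nu)+C_\beta\Big(N^{-1/d}+\sqrt{\frac{\log N}N}\Big)$$

with conditional probability at least $1-2N^{-\beta}$. This event involves neither the $X_j'$ nor $T$. It holds together with (8) with probability at least $1-n^{-\alpha}-2N^{-\beta}$.

For any $T$, pairing $Z_j$ with $T(Y_j)$ gives

$$\mathcal W_2^2(\nu_N,\mu_T)\le\operatorname{tr}(\widehat\Sigma_n)\,\mathrm{PErr}(T)\le\ell^2\,\mathrm{PErr}(T),$$

because $\operatorname{tr}\widehat\Sigma_n=\frac1{2n(n-1)}\sum_{i\ne j}|X_i-X_j|^2$. This proves (3).

It remains to compare (3) with (4). The terms in $N$ in (3) are at most a constant times those in (4). For the terms in $n$, there are three cases.

- If $d\ge3$, then $\sigma(\delta)+\sqrt{\log n}\le C\delta^{1-d/2}\sqrt{\log n}$.
- If $d=2$ and $\delta\le1/2$, then $\sigma(\delta)+\sqrt{\log n}\le C\log(\delta^{-1})\sqrt{\log n}$.
- If $d=2$ and $\delta>1/2$, the term in $n$ in (3) is at most $C\delta^2$, while $\delta^2+\sqrt{(\log n)/n}\,\log(\delta^{-1})\ge\delta^2/2$.

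In each case (4) follows. ∎
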